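# How Long Is Long Enough? Sharp Series Lengths for Causal Discovery under Small Autoregressive Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal strengths in economic and neural time series drift, and the drift can reveal directions that a fixed linear Gaussian model hides. Huang, Zhang, Gong and Glymour (2019) showed this for sufficiently long series from a state-space model with fixed noise variances. In this paper, we determine the necessary length up to constant factors.

We consider a fixed number of variables, instantaneous effects and Gaussian noise. Every causal coefficient drifts. The drifts are independent first-order autoregressions that start at their baseline levels. Their innovation variances are of small order $w$, their mean-reversion rates are of order $\gamma\ge0$, and their autoregressive coefficients are bounded away from zero. With fixed noise variances, the minimax length for recovering the graph is of order $w^{-2/3}+\gamma^2w^{-2}+\gamma^6w^{-4}$. It falls to $w^{-1/2}+\gamma^3w^{-2}$ if the baseline causal strengths are bounded away from zero. It rises to $w^{-3/4}+\gamma w^{-3/2}+\gamma^6w^{-4}$ if the variances may also drift, even when the edges are strong.

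## 1. Introduction

Choosing an intervention requires causal directions, and often the only evidence is one observed time series. Nonstationarity can supply these directions. Huang et al. (2019) let the coefficients and log noise variances of a linear causal model follow independent autoregressions. They established identifiability for fixed variances and left changing variances without a proof. Their theorem gives no bound on the series length.

One might expect that directions can be learned once the drift is visible, and that more drifting parameters make learning easier. Both expectations fail in the worst case. At a fixed mean-reversion rate, drift is visible after about $w^{-2}$ observations, but directions can take $w^{-4}$. For random walks and strong edges, letting the variances drift raises the length from $w^{-1/2}$ to $w^{-3/4}$.

For the small-drift model of Section 3, our contributions are the following.

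- In Section 4, we give matching lower and upper bounds for three model classes. They hold uniformly from short memory to the unit root, with no logarithmic gaps.
- Also in Section 4, we construct models with different graphs that no method can separate earlier. If the drift has no memory at all, we show that order $w^{-6}$ observations can be necessary.
- In Section 5, we give estimators that attain the bounds for the three classes. In particular, they recover the graph under changing noise variances when the drift is small.

## 2. Motivation and Related Work

Distribution shifts have been used for causal discovery through invariance (Peters et al., 2016) and through independent changes of causal modules (Zhang et al., 2017; Ghassami et al., 2018). Du and Xiang (2020) study slowly varying filters. The closest work is Huang et al. (2019), whose proof uses fourth moments across time. We know of no earlier lower bound on the series length for their model.

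Recent finite-sample results keep the structural coefficients fixed. Rathod et al. (2026) treat regime-dependent variances, with a lower bound for covariance-based estimators. Bi et al. (2026) obtain minimax rates for a fixed mixing matrix observed in several environments. In our setting the coefficients are hidden processes, and each covariance matrix generates only one observation.

Econometricians use a closely related triangular model with random-walk parameters (Primiceri, 2005). Its dependence on the variable order is well known (Chan et al., 2021). Our bounds say when such dependence becomes statistically detectable.

Several of our tools have earlier sources. Revealing a hidden state at widely spaced times follows Gloter and Jacod (2001). Gaussian interpolation with integration by parts is classical. Our statistics adapt pre-averaging (Jacod et al., 2009) and leverage estimation (Wang and Mykland, 2014). Removing sinks by means of the precision diagonal appears in Ghoshal and Honorio (2018).

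## 3. Time-Varying Causal Models with Small Drift

Let $\mathcal G$ be a directed acyclic graph on $m$ variables. We observe $X_1,\dots,X_T$, where
$$x_{i,t}=\sum_{j\to i}b_{ij,t}\,x_{j,t}+e_{i,t}.$$
Given the parameter paths, the $e_{i,t}\sim\mathcal N(0,e^{h_{i,t}})$ are independent. Let $\theta_t$ collect the edge coefficients and the log variances. Then $X_t$ has conditional covariance $\Sigma(\theta_t)$, where
$$\Sigma(\theta)=(I-B)^{-1}\operatorname{diag}(e^{h})(I-B)^{-\mathsf T}.$$
Each coordinate $a$ of $\theta$ follows
$$\theta_{a,t}=\bar\theta_a+\sqrt{u_a}\,Z_{a,t},\qquad Z_{a,t}=\alpha_aZ_{a,t-1}+\sqrt w\,\xi_{a,t},\qquad Z_{a,0}=0,$$
with independent standard normal $\xi_{a,t}$. This is the first-order instantaneous model of Huang et al. We start it at its baseline $\bar\theta$, which also permits random walks.

Fix $\kappa\ge4$ and let $0\le\gamma\le1-1/\kappa$. We assume the following.

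- $|\bar\theta_a|\le\kappa$ and $\gamma/\kappa\le1-\alpha_a\le\gamma$ for every $a$.
- $u_a\in[1/\kappa,\kappa]$ for edge coefficients, and $u_a\in[0,\kappa]$ for log variances.

There are three nested classes, each with its own length.

| Class | Further restrictions | Length |
|---|---|---|
| $\mathcal M_1$ | fixed variances; $\lvert\bar b_{ij}\rvert\ge1/\kappa$ on edges | $T_1=w^{-1/2}+\gamma^3w^{-2}$ |
| $\mathcal M_2$ | fixed variances | $T_2=w^{-2/3}+\gamma^2w^{-2}+\gamma^6w^{-4}$ |
| $\mathcal M_3$ | none | $T_3=w^{-3/4}+\gamma w^{-3/2}+\gamma^6w^{-4}$ |

An estimator may use the class and the scales $w,\gamma,\kappa$. The graph and all $\bar\theta_a,u_a,\alpha_a$ are unknown. We write
$$S(z)=\Sigma\big((\bar\theta_a+\sqrt{u_a}z_a)_a\big),$$
so that $S(0)$ is the baseline covariance.

## 4. Limits of Identifiability

**Theorem 1.** Fix $m\ge2$, $\kappa\ge4$ and $\delta\in(0,1/2)$. There are $c,C,w_0>0$ such that the following holds for all $0<w\le w_0$, $0\le\gamma\le1-1/\kappa$ and $r\in\{1,2,3\}$.

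1. If $T\le cT_r$, every estimator of $\mathcal G$ errs with probability greater than $\delta$ on some model in $\mathcal M_r$.
2. If $T\ge CT_r$, some estimator errs with probability at most $\delta$ on every model in $\mathcal M_r$.

The lower bounds come from pairs of models with all $\alpha_a=1-\gamma$. Their graphs, baselines and weights $u$ are fixed, except that the second baseline may be shifted by $O(\sqrt w)$. Call such a pair *indistinguishable below $T_r$* if, for every $\epsilon>0$, there are $c,w_0>0$ such that the two laws of $X_{1:T}$ are within total variation $\epsilon$ for all $w\le w_0$, all admissible $\gamma$ and all $T\le cT_r$.

**Theorem 2.**

- **(a)** Any two models with the same baseline covariance are indistinguishable below $T_1$.
- **(b)** Suppose that all baseline coefficients of a model are zero. Every acyclic reorientation of its edges carries a model that is indistinguishable from it below $T_2$. The two have the same weights for their log variances.
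- **(c)** If the graph in (b) is complete and every variance drifts, $T_2$ can be replaced by $T_3$.
- **(d)** Consider $x_1\to x_2$ with
$$\bar b=\tfrac12,\quad e^{\bar h_1}=1,\quad e^{\bar h_2}=\tfrac34,\quad u_b=\tfrac34,\quad u_{h_1}=u_{h_2}=2.$$
This model is indistinguishable below $T_3$ from a model on $x_2\to x_1$.

Complete proofs of all results are in the supplementary material.

*Proof sketch.*

1. In (b)–(d), the two maps $S$ can be made to agree to first order.
2. For $\gamma>\sqrt w$, the hidden state cannot be tracked. Two Gaussian integrations by parts show that the second-order difference has little effect on any event.
3. For $\gamma\le\sqrt w$, a direct coupling gives (a) and (b). In (c) and (d), the drift fills all covariance directions. The slow part of the difference can then be absorbed into the hidden path.

In (d), setting $x_1=1$ by intervention gives $x_2$ mean $1/2$ in one model and mean $0$ in the other. Hence the lower bound also applies to prediction under interventions.

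**Corollary 1.** For the pair in (d), with $\epsilon,c,w_0$ as above, let $w\le w_0$ and $T\le cT_3$. Every estimate of $\mathbb E[x_{2,T+1}\mid do(x_{1,T+1}=1)]$ errs by at least $1/4$, with probability at least $(1-\epsilon)/2$, under one of the two models.

The assumption that the $\alpha_a$ stay away from zero cannot be dropped.

**Theorem 3.** Let all $\alpha_a=0$. There are bivariate models with opposite edges, with $\bar\theta=O(w)$ and all $u_a=1+O(w)$, whose laws of $X_{1:T}$ have total variation at most $C\sqrt T\,w^3+o(1)$ as $w\to0$, uniformly for $T\le w^{-6}$.

## 5. Graph Identification

For a smooth function $f$ of a covariance matrix, gradients refer to the map $z\mapsto f(S(z))$. Define
$$\Gamma(z)=\nabla g(z)\cdot\nabla\tilde g(z),\qquad G(g,\tilde g)=\Gamma(0),\qquad K(f;g,\tilde g)=\nabla f(0)\cdot\nabla\Gamma(0).$$
Letting $f,g,\tilde g$ range over matrix entries gives finite arrays $G$ and $K$. The array $G$ describes how the covariance moves, and $K$ describes how that movement depends on the current state. Lemma S4 shows that $(S(0),G,K)$ determines the graph.

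### 5.1 Estimating $G$

Cut time into *cells* of length $4\ell$. Let $\hat\Sigma_1,\dots,\hat\Sigma_4$ be the averages of $X_tX_t^{\mathsf T}$ on the quarters of a cell, and put
$$q=\frac{g(\hat\Sigma_3-\hat\Sigma_2)\,\tilde g(\hat\Sigma_4-\hat\Sigma_1)}{w\ell}.$$
The two increments overlap in time but share no observation. Let $Q_{\mathcal I}$ be the average of $q$ over the cells of an interval $\mathcal I$. We estimate $G$ by the average over all cells.

### 5.2 Estimating $K$

We repeat the construction at a longer scale $L$. Cut time into *groups* of four intervals $\mathcal I_1,\dots,\mathcal I_4$, each of length $L$. For each group, put
$$U=f(\hat\Sigma_{\mathcal I_4}-\hat\Sigma_{\mathcal I_1}),\qquad V=Q_{\mathcal I_3}-Q_{\mathcal I_2},\qquad J=\frac{UV}{wL}.$$
We estimate $K$ by the average of $J$.

### 5.3 Choosing the Graph

We return the graph of a model whose arrays are closest to the estimates. In $\mathcal M_1$, the array $K$ is not needed. For short memory, moments at finitely many lags replace these statistics. For $\mathcal M_2$ with long memory, we find sinks by testing whether a precision entry is constant. Section S3 gives the details.

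The length $T_1$ is also the threshold for detecting drift in a model with an edge. The proof of Theorem 2(a) applies when one model is constant. Conversely, $G$ and its finite-lag substitute vanish only without drift, and both can be estimated at length $T_1$.

## 6. Conclusion

We determined the minimax series length for causal discovery under small first-order Gaussian drift. The bounds are worst-case statements, and particular models can be easier. The dependence on the number of variables is not addressed. Nor are lagged effects, adaptation to unknown $w$ and $\gamma$, or stationary initial states near the unit root.

---

# Supplementary Material

## S1. Preliminaries

We write $O(x)$ for a quantity whose $L^p$ norm is at most $C_px$ for every $p<\infty$. Unless indicated, constants do not depend on $w,\gamma,T$ or on the tuning constants $\eta,A$. We always choose $\eta$ small, then $A\ge1$ large, then $w_0$ small. Incomplete final blocks are discarded. Note that $T_1\le T_2\le2T_3$.

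With $1/0=\infty$, put
$$\nu^2=w\min(T,1/\gamma),\qquad W_t=\sqrt w\sum_{s\le t}\xi_s .$$

**Increments.** Up to time $T$ we have $Z_t=O(\nu)$. Summing the recursion gives
$$Z_{t+n}-Z_t=W_{t+n}-W_t+O(\gamma n\nu),\qquad \gamma n\nu\le\sqrt{wn}\sqrt{\gamma n}.\tag{1}$$
In particular, the increment is $O(\sqrt{wn})$ when $\gamma n$ is bounded.

**Cutoff.** If $T\le AT_3$, then $\nu^2\le3Aw^{1/4}$, as one sees by treating $\gamma\le w^{3/4}$ and $\gamma>w^{3/4}$ separately. Hence $Z$ leaves any fixed ball around zero with probability smaller than every power of $w$. We may therefore modify $S$ outside such a ball. From now on, $S$ has bounded derivatives and takes values in a fixed compact convex set $\mathcal K$ of positive definite matrices.

**Averages.** By Burkholder's inequality, an average of $n$ martingale differences of size $O(x)$ is $O(x/\sqrt n)$. This also covers terms that are independent and centered given $Z$.

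**Correlations.** For square-integrable $F$ and $F'$,
$$\big|\operatorname{Corr}\big(F(Z_{\le t}),F'(Z_{\ge t+n})\big)\big|\le(1-\gamma/\kappa)^n.\tag{2}$$
The Markov property reduces this to functions of $Z_t$ and $Z_{t+n}$. It then follows by Hermite expansion (Gebelein's inequality).

## S2. Proof of Theorem 2

In this section all $\alpha_a$ equal $\alpha=1-\gamma$, and constants may depend on the pair of models. Let $\mathrm{TV}$ be the total variation distance between the observation laws for maps $S$ and $S'$. Put $\Delta=S'-S$. We first give three lemmas.

**Lemma S1.** If two random covariance paths in $\mathcal K$ are defined on one probability space, their observation laws satisfy
$$\mathrm{TV}^2\le C\sum_t\mathbb E|\Sigma_t-\Sigma_t'|^2.$$

*Proof.* On $\mathcal K$, the Gaussian Kullback–Leibler divergence is at most $C|\Sigma-\Sigma'|^2$. Apply joint convexity and Pinsker's inequality. ∎

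**Lemma S2.** Let $\gamma>0$, $\tau=w/(1-\alpha^2)$ and $\rho^2=2w^2/\gamma^3$. Write $\mathcal L=\sum_a\partial_a^2$. Then
$$\mathrm{TV}\le C\sqrt T\Big(\big|\Delta(0)+\tfrac\tau2\mathcal L\Delta(0)\big|+\rho\,|D\Delta(0)|+\rho^2\Big)+C\rho.$$

*Proof.* Fix an event. Let $\psi(\Sigma_1,\dots,\Sigma_T)$ be its probability under independent $\mathcal N(0,\Sigma_t)$ observations.

We claim that for $j\le3$, the array of all $j$th derivatives of $\psi$ has Euclidean norm at most $C$ on $\mathcal K^T$, independently of $T$. By the heat equation, each covariance derivative is a constant times a second derivative in the mean. In whitened coordinates, the mean derivatives of order $2j$ are Hermite coefficients of an indicator. Bessel's inequality bounds their sum of squares by $(2j)!$. Undoing the whitening multiplies the norm by at most $\lambda^{-j}$, where $\lambda$ is the least eigenvalue on $\mathcal K$. This proves the claim.

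Interpolate by $S_x=S+x\Delta$ for $0\le x\le1$. Let $\Psi_t(z_{1:T})$ be the gradient of $\psi$ in $\Sigma_t$, evaluated at $(S_x(z_s))_s$. The derivative in $x$ of the probability of the event is
$$\sum_t\mathbb E\langle\Psi_t(Z),\Delta(Z_t)\rangle.\tag{3}$$

Let $k_{ts}=\operatorname{Cov}(Z_{a,t},Z_{a,s})=\tau\alpha^{|t-s|}(1-\alpha^{2\min(s,t)})$. Geometric summation gives
$$\tau\le\rho,\qquad\sum_sk_{ts}^2\le\rho^2,\qquad\sum_t(\tau-k_{tt})^2\le\rho^2.$$

For a smooth matrix-valued $F$, put $\Phi_t=\langle\Psi_t,F(z_t)\rangle$. By the claim and the chain rule, the arrays $(\partial_{a,s}\Phi_t)_{t,s}$ and $(\partial_{a,s}\partial_{b,r}\Phi_t)_{t,s,r}$ have norms at most $C\|F\|_{C^1}$ and $C\|F\|_{C^2}$. Gaussian integration by parts and Cauchy–Schwarz now give
$$\Big|\sum_t\mathbb EZ_{a,t}\Phi_t\Big|=\Big|\sum_{t,s}k_{ts}\,\mathbb E\partial_{a,s}\Phi_t\Big|\le C\sqrt T\rho\,\|F\|_{C^1},\tag{4}$$
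$$\Big|\sum_t\mathbb E(Z_{a,t}Z_{b,t}-\delta_{ab}k_{tt})\Phi_t\Big|=\Big|\sum_{t,s,r}k_{ts}k_{tr}\,\mathbb E\partial_{a,s}\partial_{b,r}\Phi_t\Big|\le C\sqrt T\rho^2\|F\|_{C^2}.\tag{5}$$

Taylor's formula provides functions $R_{ab}$ and $R_a$, bounded in $C^2$, such that
$$\Delta(z)=\Delta(0)+D\Delta(0)z+\sum_{a,b}z_az_bR_{ab}(z),\qquad\sum_aR_{aa}(z)=\tfrac12\mathcal L\Delta(0)+\sum_az_aR_a(z).$$
Therefore
$$\Delta(z)=\Big[\Delta(0)+\tfrac{k_{tt}}2\mathcal L\Delta(0)\Big]+\sum_az_a\big[\partial_a\Delta(0)+k_{tt}R_a(z)\big]+\sum_{a,b}(z_az_b-\delta_{ab}k_{tt})R_{ab}(z).$$
Insert this into (3). Bound the first part by Cauchy–Schwarz, using $\sum_t|\Psi_t|^2\le C$. Bound the second by (4), which also allows $F$ to depend on $t$. Bound the third by (5). Integrating over $x$ proves the lemma. ∎

**Lemma S3.** Let $\gamma\le\sqrt w$ and $T\ge w^{-1/2}$. Suppose that $S(0)=S'(0)$ and that $DS(0)=DS'(0)$ is invertible. Then $\mathrm{TV}\le C(T\sqrt w\,\nu^2)^{1/2}+o(1)$, where $o(1)$ is the cutoff error.

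*Proof.* By the inverse function theorem, $S'(z)=S(z+\varphi(z))$ near zero, with $\varphi(0)=0$ and $D\varphi(0)=0$. After a cutoff, we may assume that this holds everywhere, with
$$|\varphi(z)|\le C|z|^2,\qquad\|D\varphi(z)\|\le\min(\tfrac12,C|z|).$$
In particular, $z\mapsto z+\varphi(z)$ is a diffeomorphism.

Let $\ell=\lceil w^{-1/2}\rceil$, round $T$ up to a multiple of $\ell$, and put $\zeta_k=Z_{k\ell}$. For $t=k\ell+j$ with $0\le j\le\ell$, Gaussian conditioning gives
$$Z_t=p_j\zeta_k+p_{\ell-j}\zeta_{k+1}+Z_t^\circ,$$
where the process $Z^\circ$ is independent of $\zeta$. Writing $\alpha=e^{-\lambda}$, the weights are $p_j=\sinh(\lambda(\ell-j))/\sinh(\lambda\ell)$, with the usual limit at $\lambda=0$. They lie in $[0,1]$ and satisfy $|1-p_j-p_{\ell-j}|\le C\gamma\ell$.

Define $\tilde Z$ by the same formula, with each $\zeta_k$ replaced by $\tilde\zeta_k=\zeta_k+\varphi(\zeta_k)$. By (1),
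$$Z_t+\varphi(Z_t)-\tilde Z_t=\varphi(Z_t)-p_j\varphi(\zeta_k)-p_{\ell-j}\varphi(\zeta_{k+1})=O(\nu\sqrt{w\ell}).$$
By Lemma S1, the observations driven by $S'(Z)$ and by $S(\tilde Z)$ are within the asserted distance.

It remains to compare $\tilde Z$ with $Z$, and for this it suffices to compare $\tilde\zeta$ with $\zeta$. Write $\zeta_k=\alpha^\ell\zeta_{k-1}+s\chi_k$, where the $\chi_k$ are independent standard normal vectors and $s^2\asymp w\ell$. By (1),
$$r_k:=\frac{\varphi(\zeta_k)-\alpha^\ell\varphi(\zeta_{k-1})}{s}=O(\nu).$$
A change of variables gives
$$\mathrm{KL}(\tilde\zeta\,\|\,\zeta)=\sum_k\mathbb E\Big[\chi_k\cdot r_k+\tfrac12|r_k|^2-\log\det\big(I+D\varphi(\zeta_k)\big)\Big].$$
Integration by parts gives $\mathbb E\,\chi_k\cdot r_k=\mathbb E\operatorname{tr}D\varphi(\zeta_k)$, which cancels the linear term of the log determinant. Each summand is therefore at most $C\nu^2$. There are $T/\ell$ summands, and Pinsker's inequality completes the proof. ∎

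We now prove Theorem 2.

**Phase I: matching the derivatives.** In (a), we pad $Z$ with unused coordinates if necessary. Then $\Delta(0)=0$.

In (b), changing the single coefficient $b=b_{ij}$ from zero adds
$$e^{\bar h_j}\big[b(\mathbf e_i\mathbf e_j^{\mathsf T}+\mathbf e_j\mathbf e_i^{\mathsf T})+b^2\mathbf e_i\mathbf e_i^{\mathsf T}\big]$$
to the covariance. Give each reversed edge the weight $u'_{ji}=u_{ij}e^{2\bar h_j-2\bar h_i}$, and keep everything else. Then $\Delta(0)=0$, $D\Delta(0)=0$, and $\mathcal L\Delta(0)$ is diagonal. In (c), $DS(0)$ is moreover invertible.

In (d), take the model obtained by exchanging the variables. It has the same baseline covariance, with diagonal entries $1$ and off-diagonal entry $1/2$. The Fisher metric is
$$\tfrac12\operatorname{tr}\big[(\Sigma^{-1}d\Sigma)^2\big]=\tfrac12dh_1^2+\tfrac12dh_2^2+e^{h_1-h_2}db^2.$$
With the given weights, this equals $|dz|^2$ at the baseline. So $DS(0)$ and $DS'(0)$ are isometries onto the same space, and $DS'(0)P=DS(0)$ for an orthogonal matrix $P$. The processes $PZ$ and $Z$ have the same law. We may thus replace $S'(z)$ by $S'(Pz)$, which makes the derivatives equal and invertible.

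**Phase II: $\gamma\le\sqrt w$.** In this range,
$$T_1\le2w^{-1/2},\qquad T_2\le3\max(w^{-2/3},\gamma^2w^{-2}),\qquad T_3\le3\max(w^{-3/4},\gamma w^{-3/2}).$$
Lemma S1 bounds $\mathrm{TV}^2$ by $CT\nu^2$ in (a) and by $CT\nu^4$ in (b). Lemma S3 bounds it by $CT\sqrt w\,\nu^2+o(1)$ in (c) and (d). At $T=\lfloor cT_r\rfloor$ with $c\le1$, each bound is at most $Cc+o(1)$. Shorter series only decrease the distance.

**Phase III: $\gamma>\sqrt w$.** Now $\tau\le\sqrt w$ and $\rho^2\le2\sqrt w$. Also $T_1\le4\rho^{-2}$ and $T_2,T_3\le12\rho^{-4}$.

In (a), Lemma S2 gives $\mathrm{TV}\le C\sqrt T\rho$, which suffices.

In (b)–(d), shift the second baseline by a vector $\mu=O(\tau)$ that solves
$$D\Sigma'(\bar\theta')\mu=-\tfrac\tau2\mathcal L\Delta(0).$$
In (b) and (c) the right side is diagonal, so a shift of the log variances suffices. In (d) the derivative is invertible. After the shift,
$$\Delta(0)+\tfrac\tau2\mathcal L\Delta(0)=O(\tau^2),\qquad D\Delta(0)=O(\tau).$$
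Lemma S2 gives $\mathrm{TV}\le C\sqrt T\rho^2+C\rho\le C\sqrt c+o(1)$. ∎

## S3. Proof of Theorem 1

For the lower bounds, use the following pairs.

- For $\mathcal M_1$, apply Theorem 2(a) to the model of (d) with its variances frozen, and to its mirror image.
- For $\mathcal M_2$, apply (b) to one edge with $\bar\theta=0$, $u_b=1$ and fixed variances.
- For $\mathcal M_3$, apply (d).

Add $m-2$ isolated variables of unit variance. Under one model of each pair, any estimator errs with probability at least $(1-\mathrm{TV})/2$. This exceeds $\delta$ for small $c$ and $w_0$.

For the upper bounds, we first give a population result.

**Lemma S4.** Among models with positive weights on all edges, $(S(0),G,K)$ determines $\mathcal G$. The pair $(S(0),G)$ suffices within $\mathcal M_1$, or when a causal order is given.

*Proof.* Let $H(f;g,\tilde g)=\nabla g^{\mathsf T}(\nabla^2f)\nabla\tilde g$, evaluated at zero. The product rule gives
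$$2H(f;g,\tilde g)=K(g;f,\tilde g)+K(\tilde g;f,g)-K(f;g,\tilde g).$$
Let $F$ be a smooth function of the entries $\sigma_p$, with partial derivatives $F_p,F_{pq}$ at $S(0)$. Then
$$H(F;g,\tilde g)=\sum_pF_p\,H(\sigma_p;g,\tilde g)+\sum_{p,q}F_{pq}\,G(\sigma_p,g)\,G(\sigma_q,\tilde g).$$
The map $\theta\mapsto\Sigma$ has a smooth left inverse, given by regression on parents. So the gradients of the entries span all coordinates with $u_a>0$. Hence $(S(0),G,K)$ determines whether $\nabla^2F(0)=0$.

Put $\Omega=\Sigma^{-1}$, $F^i=\log\Omega_{ii}$ and $F^{ij}=-\Omega_{ij}/\Omega_{ii}$ for $j\ne i$. We have
$$\Omega_{ii}=e^{-h_i}+\sum_{j:\,i\to j}e^{-h_j}b_{ji}^2.\tag{6}$$
We show that $i$ is a sink exactly when the Hessians of $F^i$ and of all $F^{ij}$ vanish at zero.

If $i$ is a sink, then $F^i=-h_i$ and $F^{ij}=b_{ij}$, which is zero for a non-parent $j$. These functions are affine in $z$.

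If $i$ has a child $j$, then
$$\frac{\partial^2F^i}{\partial b_{ji}^2}=\frac{2e^{-h_j}}{\Omega_{ii}}\Big(1-\frac{2e^{-h_j}b_{ji}^2}{\Omega_{ii}}\Big).$$
By (6), this vanishes for every child only if there is exactly one child $j$ and $b^2=s$, where $b=b_{ji}$ and $s=e^{h_j-h_i}$. With one child, $F^{ij}=b/(s+b^2)$. Its second derivative in $b$ is $2b(b^2-3s)/(s+b^2)^3$, which is nonzero at $b^2=s$. This proves the criterion.

In $\mathcal M_1$, equation (6) gives a simpler criterion: $i$ is a sink exactly when $G(F^i,F^i)=0$.

For a sink $i$, we have $G(F^{ij},F^{ij})>0$ exactly when $j\to i$. Deleting the sink leaves a model of the same form, whose arrays are subarrays of the original ones. Induction completes the proof. ∎

For each graph, $(\bar\theta,u)$ ranges over a compact set, and the arrays depend continuously on it. So the arrays of different graphs are separated by a positive distance that depends only on $m$ and $\kappa$. It suffices to estimate them to a small constant accuracy.

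**Phase I: estimating $G$ for $\gamma\le\eta^4$.** Put
$$\ell_0=\min(w^{-1/2},1/\gamma),\qquad L_0=\min(w^{-3/4},1/\gamma).$$
Take $\ell=\lceil\eta^4\ell_0\rceil$, and let $L$ be a multiple of $4\ell$ within a factor two of $\eta L_0$. For small $w$ we have $\eta^4\ell_0\ge1$, so $\ell\asymp\eta^4\ell_0$. A superscript $0$ will denote conditional expectation given $Z$.

Since $w\ell^2\le1$, both factors in the numerator of $q$ are $O(\ell^{-1/2})$. Cells are independent given $Z$. Thus, for an interval $\mathcal I$ of length $n$,
$$Q_{\mathcal I}-Q_{\mathcal I}^0=O\big((w^2\ell^3n)^{-1/2}\big).\tag{7}$$

Consider the cell $t+1,\dots,t+4\ell$. Let $d$ be the mean of $Z$ on its third quarter minus the mean on its second. Let $d'$ be the mean on the fourth minus the mean on the first. Put $\Xi=dd'^{\mathsf T}/(w\ell)$. The two factors of $q$ are independent given $Z$, so Taylor expansion yields
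$$q^0=\nabla g(Z_t)^{\mathsf T}\,\Xi\,\nabla\tilde g(Z_t)+O(\sqrt{w\ell}).$$

By (1), replacing $Z$ by $W$ changes $\Xi$ by $O(\sqrt{\gamma\ell})$. The resulting matrix is $O(1)$ and is independent of the past at time $t$. Its mean is exactly $I$, because each increment in $d$ has length $\ell$ and lies inside each increment in $d'$. With $\epsilon_n=\sqrt{\ell/n}+\sqrt{\gamma\ell}$, the martingale bound gives
$$Q^0_{\mathcal I}=\operatorname{avg}_t\Gamma(Z_t)+\Lambda_{\mathcal I}+O(\nu\epsilon_n+\sqrt{w\ell}),\tag{8}$$
where the averages are over cells and
$$\Lambda_{\mathcal I}=\operatorname{avg}_t\nabla g(0)^{\mathsf T}(\Xi-I)\nabla\tilde g(0)=O(\epsilon_n).$$
Note that $\Lambda_{\mathcal I}$ is an even function of $Z$.

Take $T=AT_1$, and let $\mathcal I$ be the whole series. Since $(w^2\ell_0^3)^{-1}\le T_1$, equations (7) and (8) give
$$Q_{\mathcal I}=G(g,\tilde g)+O(\eta^2+\eta^{-6}A^{-1/2})+o(1).$$
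The overall sample covariance estimates $S(0)$ with error $O(\nu+T^{-1/2})$. This proves the bound for $\mathcal M_1$ in this range of $\gamma$.

**Phase II: estimating $K$ for $\gamma\le\eta^4$.** Take $T=AT_3$. We have $\gamma L\le2\eta$ and $wL\le\nu^2$. By (1), (7) and (8),
$$U=O(\sqrt{wL}+L^{-1/2}),\qquad V=O\big(\sqrt{wL}+(w^2\ell^3L)^{-1/2}\big).$$
Groups are independent given $Z$. So the average of $J-J^0$ has second moment at most
$$C\,\frac LT\Big(1+\frac1{wL^2}\Big)\Big(1+\frac1{w^3\ell^3L^2}\Big)\le\frac{C_\eta}{A}.\tag{9}$$
To check this, replace $(\ell,L)$ by $(\ell_0,L_0)$. The product of $L_0$ and the two brackets is at most $2(L_0+w^{-3/2}/L_0)$ when $\gamma\le\sqrt w$, and at most $4\gamma^6w^{-4}$ otherwise. Both are at most $4T_3$.

Next consider $J^0=U^0V^0/(wL)$. Let $d_L'$ be the mean of $Z$ on $\mathcal I_4$ minus its mean on $\mathcal I_1$. Let $d_L$ be the average of $Z_{t+L}-Z_t$ over the cells of $\mathcal I_2$. Put $\Lambda=\Lambda_{\mathcal I_3}-\Lambda_{\mathcal I_2}=O(\sqrt{\ell/L})$. Taylor expansion and (8) give
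$$U^0=\nabla f(0)\cdot d'_L+O(\nu\sqrt{wL}),$$
$$V^0=\nabla\Gamma(0)\cdot d_L+\Lambda+O\big(\nu\sqrt{wL}+\nu\sqrt{\ell/L}\big).$$
Set $\beta=\sqrt{\ell/(wL^2)}$. Multiplying these expansions and using (1), we get
$$J^0=J^W+M+O(\nu+\sqrt{\gamma L}+\nu\beta),\qquad M=\frac{(\nabla f(0)\cdot d_L')\,\Lambda}{wL}=O(\beta).$$
Here $J^W$ is $(\nabla f(0)\cdot d'_L)(\nabla\Gamma(0)\cdot d_L)/(wL)$ with $W$ in place of $Z$. We treat the three terms in turn.

1. The variables $J^W$ are $O(1)$ and independent across groups. The increments are again nested, so their mean is exactly $K(f;g,\tilde g)$. Their average has variance at most $CL/T\le C/A$.

2. If $\gamma\le w^{3/4}$, then $\beta\le C\eta$, so $M=O(\eta)$. Otherwise $L\asymp\eta/\gamma$. Since $M$ is odd in $Z$, it has mean zero. By (2), its average has variance at most
$$\frac{C\beta^2}{\gamma T}\le\frac{C\gamma\ell_0}{wT}\le\frac CA.$$

3. We have $\nu^2\beta^2\le C\eta^2\min(T,1/\gamma)\,\ell_0/L_0^2$. The factor after $\eta^2$ is at most $1$ if $\gamma>w^{3/4}$, and at most $3Aw^{1/4}$ otherwise. So the remainder is $O(\sqrt\eta)$ for small $w$.

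Together with (9), the estimate of $K$ has $L^2$ error at most $C\sqrt\eta+C_\eta A^{-1/2}$. This proves the bound for $\mathcal M_3$ when $\gamma\le\gamma_0$, where $\gamma_0=\eta^4$ depends only on $m,\kappa,\delta$.

**Phase III: $\gamma>\gamma_0$.** Constants may now depend on $\gamma_0$. We have $T_1\asymp w^{-2}$ and $T_3\asymp w^{-4}$. All $\alpha_a$ lie in the compact interval $[1/\kappa,1-\gamma_0/\kappa]$.

Put $Y_t=X_tX_t^{\mathsf T}$ and $c_a(x)=\alpha_a^{|x|}/(1-\alpha_a^2)$. Subscripts on $f,g,\tilde g$ denote derivatives at zero. Consider the stationary version of the process at distinct times $r,s,t$. By Taylor expansion and the Gaussian moment formula, the covariance of $f(Y_r)$ and $g(Y_s)$ is $wC_2+O(w^{3/2})$. Their third central moment with $\tilde g(Y_t)$ is $w^2C_3+O(w^{5/2})$. Here
$$C_2=\sum_af_ag_a\,c_a(r-s),$$
$$C_3=\sum_{a,b}\Big[f_{ab}g_a\tilde g_b\,c_a(r-s)c_b(r-t)+g_{ab}f_a\tilde g_b\,c_a(s-r)c_b(s-t)+\tilde g_{ab}f_ag_b\,c_a(t-r)c_b(t-s)\Big].$$

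Restrict the gaps between consecutive times to $\{1,\dots,6m^4\}$. The initial state is forgotten geometrically. Together with (2), this shows that time averages estimate the stationary raw moments with $L^2$ error at most $CT^{-1/2}$. Hence, for large $A$ and small $w$, the values $C_2$ can be estimated to any given accuracy and confidence from $Aw^{-2}$ observations. The same holds for $C_3$ with $Aw^{-4}$ observations.

These finitely many values determine $C_2$ and $C_3$ at all real times. Indeed, fix an ordering of the times. As a function of either gap, the difference between two models is a combination of at most $6m^4$ exponentials with positive bases. By the Vandermonde determinant, it vanishes identically if it vanishes on the grid.

The derivative of $c_a$ jumps at zero by $-\lambda_a$, where $\lambda_a=2\log(1/\alpha_a)/(1-\alpha_a^2)>0$. Thus $C_2$ determines $\sum_a\lambda_af_ag_a$. For $r\ne s$, the jump of $\partial_tC_3$ across $t=s$ is
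$$-\sum_{a,b}\lambda_b\,f_a(g_{ab}\tilde g_b+\tilde g_{ab}g_b)\,c_a(s-r).$$
The derivative of this expression in $r$ jumps across $r=s$ by
$$\sum_{a,b}\lambda_a\lambda_b\,f_a(g_{ab}\tilde g_b+\tilde g_{ab}g_b).$$
We have recovered $G$ and $K$ for the model with weights $\lambda_au_a$.

By Lemma S4, $S(0)$ and the finitely many values of $C_2,C_3$ determine the graph. In $\mathcal M_1$, the values of $C_3$ are not needed. Compactness, now including the $\alpha_a$, gives a uniform separation between graphs. This completes the proof for $\mathcal M_1$ and $\mathcal M_3$.

**Phase IV: the class $\mathcal M_2$.** Let $\eta$ be a new small constant. If $\gamma>\eta\sqrt w$, then $T_3\le C_\eta T_2$, and the estimator for $\mathcal M_3$ suffices.

Assume therefore that $\gamma\le\eta\sqrt w$. Take $T=AT_2$, $\ell=\lceil w^{-1/2}\rceil$ and $\omega=w^{1/4}$. For small $w$,
$$T\nu^4\ge A,\qquad\omega^2\le\eta\nu^2.$$

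We test whether a variable $i$ is a sink. Cut time into $n$ blocks of length $2\ell$. Let $\hat\Sigma_k$ and $\hat\Sigma'_k$ be the sample covariances on the first and second halves of block $k$. Extend precision entries and regression coefficients from $\mathcal K$ to smooth functions with bounded derivatives.

Put $R_k=\Omega_{ii}(\hat\Sigma'_k)$. Let $\beta_{jk}$ be the mean of $b_{ji,t}$ on the second half of block $k$, and let
$$y_k=\sum_{j:\,i\to j}e^{-h_j}\beta_{jk}^2.$$
Sampling errors and variations within a block are both $O(\omega)$. In a Taylor expansion around block means, the linear terms average to zero. So (6) gives
$$R_k=e^{-h_i}+y_k+N_k+O(\omega^2),\qquad N_k=R_k-\mathbb E[R_k\mid Z].$$
Given $Z$ and all first halves, the $N_k$ are independent and centered, and have size $O(\ell^{-1/2})$.

Use the norm $\|v\|^2=n^{-1}\sum_kv_k^2$. Let $\phi$ range over the coefficients in all regressions of one variable on a subset of the others. Let $\Pi$ project onto the span of the vectors $(\phi(\hat\Sigma_k)^2)_k$, each centered to have mean zero. This projection has bounded rank and depends only on the first halves. Hence $\|\Pi N\|=O(T^{-1/2})$, and
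$$\|\Pi R\|=\|\Pi y\|+O\big((\eta+A^{-1/2})\nu^2\big).\tag{10}$$

If $i$ is a sink, then $y=0$. Otherwise put $b_*=\nu+\max_j|\bar b_{ji}|$. For each child $j$, the regression of $j$ on its true parents supplies a coefficient with $\phi(\hat\Sigma_k)=\beta_{jk}+O(\omega)$. Thus the centered vector $y-\bar y$ is within $O(\omega b_*)$ of the range of $\Pi$, and
$$\|\Pi R\|\ge\|y-\bar y\|-O\big((\sqrt\eta+A^{-1/2})\nu b_*\big).\tag{11}$$

We now bound $\|y-\bar y\|$ from below. Let $k'-k\ge n/2$, and condition on $Z$ up to the end of block $k$. The variables $\beta_{jk'}$ are then independent Gaussians. Each has variance at least
$$c\,w(1-\gamma)^{4\ell}\sum_{0\le s<T/4}(1-\gamma)^{2s}\ge c'\nu^2.$$
Every Gaussian $\beta$ satisfies $\operatorname{Var}(\beta^2)\ge2\operatorname{Var}(\beta)\,\mathbb E\beta^2$. It follows that $\mathbb E(y_{k'}-y_k)^2\ge c\nu^2b_*^2$. Summing over these pairs gives
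$$\mathbb E\|y-\bar y\|^2\ge c\nu^2b_*^2,$$
with $c$ independent of $\eta$ and $A$.

The inequality of Carbery and Wright (2001) states that a nonzero polynomial $P$ of degree at most four in a standard Gaussian vector satisfies $\Pr(|P|\le\epsilon\,\mathbb E|P|)\le C\epsilon^{1/4}$, with an absolute constant $C$. Applied to $\|y-\bar y\|^2$, it yields
$$\Pr\big(\|y-\bar y\|\le2s\nu b_*\big)\le C\sqrt s.$$

Declare $i$ a sink when $\|\Pi R\|\le s\nu^2$. Choose $s$ small, then $\eta$ small and $A$ large. Since $b_*\ge\nu$, equations (10) and (11) make both error probabilities as small as we wish.

Apply the test repeatedly, deleting a sink each time. A union bound over the at most $m2^m$ tests on ancestrally closed sets shows that this finds a causal order with probability at least $1-\delta/2$. Since $T_2\ge T_1$, Phase I and Lemma S4 then recover the edges with error probability at most $\delta/2$. ∎

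## S4. Proof of Theorem 3

The observations are now independent and identically distributed. Take $x_1\to x_2$ with $b,h_1\sim\mathcal N(0,w)$, and define
$$q(v)=v^{\mathsf T}\Sigma v=e^{h_1}(v_1+bv_2)^2+e^{h_2}v_2^2.$$
Choose the lognormal variable $e^{h_2}$ to have mean $(1-w)e^{w/2}$ and variance
$$\operatorname{Var}(e^{h_1})-\operatorname{Var}(b^2e^{h_1})=w+O(w^2).$$
Then $\bar h_2=O(w)$ and $u_{h_2}=1+O(w)$. Moreover, $\Sigma_{11}$ and $\Sigma_{22}$ have equal means and equal variances. The second model is the mirror image.

Since $b$ is symmetric, the mean and variance of $q(v)$ are exactly symmetric in $v_1,v_2$. For the higher moments, expand in $(h_1,b,h_2)$ at zero. The gradient and Hessian are
$$g=\begin{pmatrix}v_1^2\\2v_1v_2\\v_2^2\end{pmatrix},\qquad H=\begin{pmatrix}v_1^2&2v_1v_2&0\\2v_1v_2&2v_2^2&0\\0&0&v_2^2\end{pmatrix}.$$
Odd Gaussian moments vanish. So, up to coefficientwise errors $O(w^3)$, the third central moment of $q(v)$ is
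$$3w^2g^{\mathsf T}Hg=3w^2\big(v_1^6+8v_1^4v_2^2+8v_1^2v_2^4+v_2^6\big).$$
To the same accuracy, the fourth is $3w^2|g|^4$ and the fifth is zero. All three expressions are symmetric in $v_1,v_2$. Also $\mathbb E|\Sigma-\mathbb E\Sigma|^6=O(w^3)$.

Replace $\Sigma$ by $I$ whenever $\|\Sigma-I\|>1/4$. This changes the moments by less than any power of $w$, and it changes the law of $w^{-6}$ observations by $o(1)$.

Now expand the Gaussian density in $\Sigma$ to order five around $e^{w/2}I$. By the heat equation, the expected term of order $k$ is obtained by substituting $\partial_x$ for $v$ in the $k$th central moment of $q(v)$, dividing by $2^kk!$, and applying the result to the density. The symmetric parts cancel between the two models. Their densities $p,p'$ therefore satisfy
$$|p(x)-p'(x)|\le Cw^3(1+|x|)^{12}e^{-2|x|^2/5},\qquad p'(x)\ge c\,e^{-2|x|^2/3}.$$
Since $4/5>2/3$, we obtain $\mathrm{KL}(p\,\|\,p')\le\int(p-p')^2/p'\le Cw^6$. Additivity over observations and Pinsker's inequality finish the proof. ∎
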